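# On the limits of oracle inequalities for density deconvolution with Meyer wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bigot (2009) showed that, in ordinary smooth deconvolution of degree $\nu$, Meyer wavelet thresholding matches the keep-or-kill oracle up to a logarithmic factor and a nearly parametric remainder, provided the resolution is at most $n^{1/(2\nu+2)}$. For $\nu>1$ and an infinitely differentiable Meyer window, we show that no estimator can go beyond this exponent under the same assumptions. For each larger exponent we construct a continuous, compactly supported error density for which every estimator loses a power of $n$ against the oracle. We also find the best exponent of the remainder, in the worst case over the error density, on Besov balls $B^s_{p,q}$ of large radius with $s>1/p$. Above the critical resolution, a nearly parametric remainder is possible for all admissible errors if and only if $s\ge\nu+1$.

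## 1 Introduction

In density deconvolution one observes
$$Y_i=X_i+\epsilon_i,\qquad i=1,\dots,n,$$
where the $X_i$ have an unknown density $f$ on $[0,1]$, the $\epsilon_i$ have a known density $h$, and all variables are independent. When the Fourier transform of $h$ decays like $|\xi|^{-\nu}$, a standard method is to threshold unbiased estimates of the Meyer wavelet coefficients of $f$ up to a level $j_1$. The usual choice is $2^{j_1}\approx n^{1/(2\nu+1)}$, see Pensky and Vidakovic (1999) and Johnstone, Kerkyacharian, Picard and Raimondo (2004).

A natural benchmark is the oracle that keeps a coefficient exactly when its square exceeds the variance of its estimate. In Gaussian models this oracle can be matched up to a logarithmic factor, which is unavoidable (Donoho and Johnstone, 1994; Johnstone and Silverman, 1997). In density models the variances depend on $f$, and this leads to random thresholds (Juditsky and Lambert-Lacroix, 2004). For direct observations and piecewise constant analysing wavelets, Reynaud-Bouret and Rivoirard (2010) and Reynaud-Bouret, Rivoirard and Tuleau-Malot (2011) obtain a logarithmic factor and a remainder of order at most $\log n/n$, at any polynomial resolution.

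Bigot (2009) extended this approach to deconvolution. His inequality holds for $2^{j_1}\approx n^{\eta/(\nu+1)}$ with $\eta\le1/2$, which stops short of the usual cut-off. Its remainder contains a term $n^{2\eta-2}(\log n)^2$, produced by the second-order part of Bernstein's inequality, which would exceed $1/n$ by a power of $n$ for $\eta>1/2$. The results for direct observations suggest that a better proof or a better estimator should remove this term.

The main contribution of this paper is to show that it cannot be removed. For $\nu>1$, a smooth Meyer window and any $\eta>1/2$, there is an error density satisfying Bigot's assumptions for which every estimator is polynomially worse than the oracle at some bounded density. The lower bounds in the papers just cited are, by contrast, logarithmic or specific to a thresholding rule when they concern this oracle.

A second contribution is the exact exponent of the remainder on Besov balls of large radius with $s>1/p$, again for $\nu>1$ and in the worst case over $h$. For $p\ge2$, $1/2<\eta\le1$ and $s<\nu+1$, this exponent is
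$$\max\Big\{2-2\eta,\ \frac{2s}{s+\nu+1}\Big\}<1 ,$$
and a further regime appears for $p<2$. Bigot's estimator attains the exponent in all cases. The upper bound is a small extension of his argument, and the new work lies in the lower bound.

Section 2 recalls the estimator and the oracle. Section 3 extends the oracle inequality to $\eta\le1$. Section 4 states the lower bound and explains its mechanism. All proofs are in the Appendix.

## 2 Deconvolution with Meyer wavelets

### 2.1 The basis and the empirical coefficients

Write $\mathbf e(x)=\exp(2\pi\mathrm ix)$, $\mathcal Fg(\xi)=\int g(x)\mathbf e(-\xi x)\,dx$ and $\langle\xi\rangle=(1+\xi^2)^{1/2}$. Let $(\phi^*,\psi^*)$ be a real Meyer pair. Throughout, $\mathcal F\phi^*$ and $\mathcal F\psi^*$ are infinitely differentiable, and they are supported in $\{|\xi|\le2/3\}$ and $\{1/3\le|\xi|\le4/3\}$ respectively. Let $\psi_{j,k}$ be the periodization of $\psi^*_{j,k}=2^{j/2}\psi^*(2^j\cdot-k)$, and define $\phi_{j,k}$ in the same way. The corresponding coefficients of $f$ are $\beta_{j,k}$ and $c_{j,k}$. The $L^2$ norm is denoted by $\|\cdot\|$.

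Put $h_\ell=\mathcal Fh(\ell)$. Bigot (2009) makes two assumptions on the error.

**Assumption 2.1.** There are positive constants such that $C_{\min}\langle\ell\rangle^{-\nu}\le|h_\ell|\le C_{\max}\langle\ell\rangle^{-\nu}$ for all $\ell\in\mathbb Z$.

**Assumption 2.2.** For some $C$ and some $\rho_0>1$, one has $h(x)\le C/(1+|x|^{\rho_0})$ on $\mathbb R$.

An unbiased estimate of $\beta_{j,k}$ is
$$\hat\beta_{j,k}=\frac1n\sum_{i=1}^n\tilde\psi_{j,k}(Y_i),\qquad \tilde\psi_{j,k}(y)=\sum_{\ell\in\mathbb Z}\frac{\mathcal F\psi^*_{j,k}(\ell)}{\overline{h_\ell}}\,\mathbf e(\ell y),$$
and $\hat c_{j,k}$ is defined likewise. Set
$$V_{j,k}=\frac1n\mathbb E\,\tilde\psi_{j,k}(Y_1)^2,\qquad \sigma^2_{j,k}=\operatorname{Var}\hat\beta_{j,k}=V_{j,k}-\frac{\beta_{j,k}^2}n,\qquad \eta_j=\sum_\ell\Big|\frac{\mathcal F\psi^*_{j,k}(\ell)}{h_\ell}\Big|.$$
The density of $Y_1$ modulo 1 is at most $\|f\|_\infty$. Assumption 2.1 and Parseval's identity therefore give
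$$V_{j,k}+\operatorname{Var}\hat c_{j,k}\le C\|f\|_\infty2^{2j\nu}/n,\qquad \eta_j\le C2^{j(\nu+1/2)}.\tag{2.1}$$

### 2.2 Thresholding and the oracle

Fix $0<\eta\le1$, and define $j_0,j_1$ by
$$2^{j_0}>\log n\ge2^{j_0-1},\qquad 2^{j_1}>n^{\eta/(\nu+1)}\ge2^{j_1-1}.$$
We take $n$ large enough that $j_1\ge j_0$. Bigot's estimator is
$$\hat f_n=\sum_k\hat c_{j_0,k}\phi_{j_0,k}+\sum_{j=j_0}^{j_1}\sum_k\hat\beta_{j,k}\mathbf 1_{\{|\hat\beta_{j,k}|\ge\tau_{j,k}\}}\psi_{j,k}.$$
With $x=\delta\log n$ and $\hat V_{j,k}=n^{-2}\sum_i\tilde\psi_{j,k}(Y_i)^2$, its thresholds are
$$\tau_{j,k}=\sqrt{2x\tilde V_{j,k}}+\frac{x\eta_j}{3n},\qquad \tilde V_{j,k}=\hat V_{j,k}+\frac{\eta_j}n\sqrt{2x\hat V_{j,k}}+\Big(\frac43+\sqrt{\frac53}\Big)\frac{x\eta_j^2}{n^2}.$$
The oracle uses the indicator of $\{\beta_{j,k}^2\ge\sigma_{j,k}^2\}$ instead. Its quadratic risk is
$$\mathcal R_n(f)=\sum_k\operatorname{Var}\hat c_{j_0,k}+\sum_{j=j_0}^{j_1}\sum_k\min(\beta_{j,k}^2,\sigma_{j,k}^2)+\sum_{j>j_1}\sum_k\beta_{j,k}^2 .$$

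## 3 Oracle inequalities

The first result extends Theorem 3.2 of Bigot (2009) to $\eta\le1$ and keeps track of how the remainder depends on $f$.

**Theorem 3.1.** *Suppose that $h$ satisfies Assumption 2.1, that $0<\eta\le1$, and that $\delta>\eta(2\nu+1)/(\nu+1)$. There is a constant $C$, independent of $n$ and $f$, such that for every bounded density $f$ on $[0,1]$*
$$\mathbb E\|\hat f_n-f\|^2\le C\Big[(\log n)\,\mathcal R_n(f)+\|f\|_\infty\frac{\log n}n+(\log n)^2\,\Gamma_n(f)\Big],$$
*where*
$$\Gamma_n(f)=\sum_{j=j_0}^{j_1}\sum_k\min\Big(\beta_{j,k}^2,\frac{2^{j(2\nu+1)}}{n^2}\Big)\le Cn^{2\eta-2}.$$

For some errors the last term is harmless. If the periodization of $h$ is bounded below, as for Laplace errors, then $V_{j,k}\ge c2^{2j\nu}/n$, and so $\Gamma_n(f)\le C(\mathcal R_n(f)+\|f\|_\infty/n)$. The next section shows that under Assumptions 2.1 and 2.2 alone, the worst-case size of $\Gamma_n$ is a cost that all estimators pay.

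## 4 Asymptotic optimality of the remainder

### 4.1 The upper bound over Besov balls

For $1\le p,q\le\infty$ and $s>1/p$, let $D^s_{p,q}(A)$ be the set of densities on $[0,1]$ with
$$\|f\|_{s,p,q}=|c_{0,0}|+\Big\|\big(2^{j(s+1/2-1/p)}\|\beta_{j,\cdot}\|_{\ell^p}\big)_{j\ge0}\Big\|_{\ell^q}\le A.$$
These densities are uniformly bounded. Put $\bar s=s+\nu+1$. We speak of the *dense case* if $p\bar s\ge2\nu+2$, which includes all $p\ge2$, and of the *sparse case* otherwise. Define
$$t=\begin{cases}\min\{\eta/(\nu+1),\ 1/\bar s\}&\text{(dense case)},\\ \min\{\eta/(\nu+1),\ 1/(\bar s-1/p)\}&\text{(sparse case)},\end{cases}\qquad r=2-(2\nu+2)t+p(\bar st-1)_+,\tag{4.1}$$
with the convention $\infty\cdot0=0$. In the dense case $r=\max\{2-2\eta,\,2s/\bar s\}$. In the sparse case $s<\nu+1$, and $r$ lies between $2-2\eta$ and this maximum. Hence
$$r<1\iff \eta>1/2\ \text{ and }\ s<\nu+1.\tag{4.2}$$

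**Theorem 4.1.** *Under the conditions of Theorem 3.1, with $s>1/p$, one has uniformly over $f\in D^s_{p,q}(A)$*
$$\mathbb E\|\hat f_n-f\|^2\le C(\log n)\,\mathcal R_n(f)+C(\log n)^3n^{-\min(r,1)}.$$

### 4.2 The lower bound

The following theorem is the main result.

**Theorem 4.2.** *Let $\nu>1$ and $0<\zeta<1$. There exist $a>0$ and a continuous, compactly supported density $h$, with*
$$c\langle\xi\rangle^{-\nu}\le|\mathcal Fh(\xi)|\le C\langle\xi\rangle^{-\nu}\quad\text{for all }\xi\in\mathbb R,\tag{4.3}$$
*that have the following property. Let $0<\eta\le1$, $1\le p,q\le\infty$ and $s>1/p$ be such that $r+\zeta<1$, and let $A$ exceed a constant $A_0(s,p,q)$. Then, for all sufficiently large $n$,*
$$\inf_{\hat f}\ \sup_{f\in D^s_{p,q}(A)}\Big\{\mathbb E\|\hat f-f\|^2-n^a\,\mathcal R_n(f)\Big\}\ \ge\ n^{-r-\zeta},$$
*where the infimum is over all estimators based on $Y_1,\dots,Y_n$.*

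This density $h$ satisfies Assumptions 2.1 and 2.2, and it does not depend on $n$. The estimators may know the Besov ball, and they may use the $Y_i$ on the real line and not only modulo 1. Since $\mathcal R_n(f)$ is nonincreasing in $j_1$, the bound persists for all higher cut-offs.

Call an exponent $r'$ *attainable* for $h$ if, for some $b$, some estimators satisfy
$$\mathbb E\|\hat f-f\|^2\le(\log n)^b\,\mathcal R_n(f)+n^{-r'}$$
on $D^s_{p,q}(A)$ for all large $n$. The two theorems and (4.2) give the following statement.

**Corollary 4.1.** *Let $\nu>1$, $0<\eta\le1$, $s>1/p$ and $A>A_0$, and consider the error densities satisfying Assumptions 2.1 and 2.2. Every $r'<\min(r,1)$ is attainable for all of them. If $r<1$, each $r'>r$ is unattainable for one of them. In particular, all $r'<1$ are attainable for all these errors if and only if $\eta\le1/2$ or $s\ge\nu+1$.*

For example, take $\nu=s=p=2$ and the usual cut-off $2^{j_1}\approx n^{1/5}$. The best exponent is then $4/5$.

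These results concern densities whose oracle risk is far below the minimax risk, so they do not affect the known rates of convergence. We claim no lower bound for $\nu\le1$, for direct observations, or for windows of finite smoothness.

### 4.3 The idea of the construction

Informally, the error density contains, at each of a sequence of scales, a block made of two parts. One part consists of narrow peaks on the *even* sites of a fine lattice. The other is low and widely spread. The block is designed so that the inverse filter also has a peaked part and a spread part, but with its peaks on the *odd* sites.

The unknown density contains many small combs of spikes, each placed on either the even or the odd sites. The spread part of the error gives the two combs almost the same image. The combs are too light to send any observation through the peaks, so their parity cannot be learned from the data. Yet at an occupied site the peaks of $\tilde\psi_{j,k}$ miss the peaks of $f*h$, and $\hat\beta_{j,k}$ has a very small variance. The oracle is in effect told the parity, and it then recovers the comb accurately.

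That events too rare to be observed obstruct inference on a mean goes back to Bahadur and Savage (1956), see also Devroye, Lerasle, Lugosi and Oliveira (2016). The difficulty here is to produce this effect with one convolution kernel, for almost all of the $L^2$ energy of a perturbation, while the oracle stays accurate under every hypothesis. Two further ingredients are borrowed. Running rapidly through functions with prescribed averages is the basic device of convex integration (Gromov, 1986). The even and odd halves of a binomial law are a classical pair of distributions with matching moments.

## Appendix

The letters $c,C$ denote positive constants, and $M$ denotes an arbitrary fixed integer on which they may depend. Except in Section A.2, we assume $\nu>1$.

### A.1 Technical lemmas

We begin with a filter whose peaks are even and whose inverse has odd peaks.

**Lemma A.1.** *There are a constant $C_0\ge1$ and rapidly decreasing sequences $v^0,u^0$, supported respectively on the even and the odd integers, such that for each $K\ge1$ some smooth 1-periodic function $W_K:\mathbb R\to\mathbb C$ has the following properties.*

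1. *$C_0^{-1}\le|W_K|\le C_0$ and $|W_K^{(M)}|\le CK^M$.*
2. *$W_K(\theta)=\sum_x(v^0+v^1)(x)\mathbf e(-x\theta)$ and $1/W_K(\theta)=\sum_x(u^0+u^1)(x)\mathbf e(-x\theta)$, where*
$$|v^1(x)|+|u^1(x)|\le CK^{-1/2}(1+|x|/K)^{-M}.$$
3. *For $|\theta-1/2|\le1/16$, one has $W_K(\theta)=1$ and $\sum_xv^1(x)\mathbf e(-x\theta)=0$.*

*The constants do not depend on $K$.*

**Proof:** let
$$I(z)=\int_0^1\exp(z\cos2\pi y)\,dy=\sum_{l\ge0}\frac{(z^2/4)^l}{l!^2}.$$
As a function of $z^2$ this is entire of order $1/2$, so it takes every complex value by Hadamard's theorem. Choose $z',z''$ with $I(z')=0$ and $I(z'')=\mathrm i$.

Let $\alpha_1$ be smooth and $\frac12$-periodic, equal to 0 within $1/16$ of $\frac12\mathbb Z$ and to 1 at distance at least $1/8$ from $\frac12\mathbb Z$. Let $\alpha_2$ be smooth and 1-periodic, equal to 1 for $|\theta|\le1/8$ and to 0 for $|\theta-1/2|\le1/8$. Put
$$F(\theta,y_1,y_2)=\exp\big\{\alpha_1(\theta)z'\cos2\pi y_1+\alpha_2(\theta)(z''\cos2\pi y_2-\mathrm i\pi/2)\big\},$$
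and expand $F^{\pm1}=\sum_{l\in\mathbb Z^2}F_l^\pm(\theta)\mathbf e(l\cdot y)$. Then
$$F_0^\pm=I(\alpha_1z')\,I(\alpha_2z'')\exp(\mp\mathrm i\pi\alpha_2/2).$$
This equals $I(\alpha_1z')$ for $|\theta-1/2|\le1/8$, equals $\pm I(\alpha_1z')$ for $|\theta|\le1/8$, and vanishes elsewhere modulo 1. Thus $F_0^\pm(\theta+\frac12)=\pm F_0^\pm(\theta)$. The coefficient sequences $v^0$ of $F_0^+$ and $u^0$ of $F_0^-$ therefore have the stated supports.

For $|\theta|\le1/2$ set $W_K(\theta)=F(\theta,K\theta^2,\sqrt2K\theta^2)$. Since $F=1$ within $1/16$ of $\theta=\pm1/2$, this extends to a smooth periodic function, and properties 1 and 3 hold. The sequences $v^1,u^1$ are the sums over $l\ne0$ of
$$\int_{-1/2}^{1/2}F_l^\pm(\theta)\,\mathbf e\big(K(l_1+\sqrt2l_2)\theta^2+x\theta\big)\,d\theta.$$
The amplitudes vanish near $\pm1/2$, and all their derivatives decrease faster than any power of $|l|$. Moreover $1/(2|l|)\le|l_1+\sqrt2l_2|\le2|l|$.

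Van der Corput's lemma (Stein, 1993, Chapter VIII) bounds each integral by $C(|l|/K)^{1/2}\|(F_l^\pm)'\|_1$. For $|x|\ge4K|l|$, integration by parts gives the bound $C|x|^{-M-1}\|F_l^\pm\|_{C^{M+1}}$. Using the first bound for $|x|<4K|l|$ and the second otherwise, and summing over $l$, proves property 2. □

#### The error density

Put $Q=12\nu+28$ and fix $0<\gamma\le1/(3Q)$. Starting from a large number $N_1$, define
$$G_i=N_i^\gamma,\qquad N_{i+1}=N_iG_i^{3Q},\qquad \lambda_i=\frac1{(i+5)!},\qquad z_i=\frac1{10}+\lambda_i.$$
Then $G_{i+1}\le G_i^2$, and $G_i$ grows doubly exponentially. We usually drop the index $i$, and we set
$$w=G^2/N,\qquad d=G^3/N,\qquad K=G^{12\nu+22},\qquad T=KGd=G^{Q-2}/N.$$
We take $N_1$ so large that $4T_i\le\lambda_i/4$ for all $i$. A quantity is called *negligible* if it is $O(N^{-M})$ for every $M$, or equivalently $O(G^{-M})$ for every $M$.

Fix a smooth function $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$. Let $0\le\kappa\le1$ be smooth, equal to 1 on $[N/(5G),3NG]$ and supported in $[N/(6G),4NG]$, with $|\kappa^{(M)}(\xi)|\le C\xi^{-M}$. Put
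$$U(y)=\chi(y/w)\int\langle\xi\rangle^{-\nu}\kappa(\xi)\mathbf e(\xi y)\,d\xi,\qquad H=\int\langle\xi\rangle^{-\nu}\kappa(\xi)\,d\xi\le C(G/N)^{\nu-1}.$$
The peaked and spread parts are
$$P(y)=\sum_{|x|\le G}\Big\{2\operatorname{Re}[v^0(x)U(y-xd)]+2H|v^0(x)|\,\chi\Big(\frac{y-xd}w\Big)\Big\},$$
$$S(y)=\sum_{|x|\le KG}2\operatorname{Re}[v^1(x)U(y-xd)]+2H\|v^1\|_\infty\,\chi\Big(\frac y{2T}\Big).$$
We have $|U|\le H\chi(\cdot/w)$, and the translates of $U$ have disjoint supports. Hence $P$ and $S$ are nonnegative. They are supported in $[-4T,4T]$ and satisfy
$$\|P\|_1\le CG^{\nu+1}N^{-\nu},\qquad \|S\|_\infty\le CK^{-1/2}(G/N)^{\nu-1},\tag{A.1}$$
$$\|P+S\|_1\le CG^QN^{-\nu},\qquad \|(P+S)^{(M)}\|_\infty\le CH(NG)^M.\tag{A.2}$$
With $c_0=1/(2C_0)$, the $i$th block is $b_i=c_0(P_i+S_i)(\cdot-z_i)$.

A further term supplies the frequencies that the blocks do not cover. Fix a smooth even function $\chi_0\ge0$ supported in $[-0.01,0.01]$, with $\chi_0(0)=1$ and $\mathcal F\chi_0\ge0$. Since $\mathcal F\chi_0$ is analytic, $\Phi(y)=\int_{-\infty}^y\mathcal F\chi_0$ increases strictly from 0 to 1. Define $y_0$ by $\Phi(y_0)=c_0$.

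For each $i$ choose $\xi^\pm\in z^{-1}\mathbb Z$, each within 10 of the set $d^{-1}(\mathbb Z+\frac12)$, such that $|\xi^--N/(4G)|\le1/d$ and $|\xi^+-2NG|\le1/d$. Let $Z_i=[\xi_i^-+y_0,\ \xi_i^+-y_0]$ and $Z=\bigcup_i(Z_i\cup-Z_i)$. Finally put
$$b_0=\chi_0\cdot\mathcal F^{-1}\big(\langle\cdot\rangle^{-\nu}\mathbf 1_{Z^c}\big),\qquad \bar h=\sum_{i\ge0}b_i,\qquad h=c_1\bar h,\qquad c_1=\Big(\int\bar h\Big)^{-1}.$$

**Lemma A.2.** *If $N_1$ is large enough, then $h$ is a continuous density supported in $[-0.01,1/8]$, and it satisfies (4.3).*

**Proof:** in this proof $o(1)$ refers to $N_1\to\infty$, uniformly in $i$ and $\xi$. The function $\mathcal F^{-1}\langle\cdot\rangle^{-\nu}$ is continuous, and it is strictly positive because it is a scale mixture of Gaussian densities. Removing the frequencies in $Z$ changes it by $o(1)$, so $b_0\ge0$. The series $\sum b_i$ converges uniformly by (A.2). It remains to prove (4.3) for $\xi\ge0$.

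Let $\Pi$ be the sum of the terms of $P+S$ that carry the factor $H$. The derivative of order $M'$ of the integral defining $U$ is $O((NG)^{M'+1}(N|y|/G)^{-M})$. The cut-off $\chi(y/w)$ therefore changes each derivative by a negligible amount in $L^1$. The omitted tails of $v^0$ and $v^1$ are also negligible. Thus, for $\xi\ge0$,
$$\mathcal F(P+S)(\xi)=\langle\xi\rangle^{-\nu}\kappa(\xi)W_K(d\xi)+\mathcal F\Pi(\xi)+O\big((N\langle\xi\rangle)^{-M}\big).\tag{A.3}$$
For $M\ge\nu$,
$$|\mathcal F\Pi(\xi)|\le CH\big[w(1+w\xi)^{-M}+T(1+T\xi)^{-M}\big]\le CG^{1-\nu}\langle\xi\rangle^{-\nu}.\tag{A.4}$$
As $\nu>1$, the last two terms of (A.3), summed over $i$, are $o(1)\langle\xi\rangle^{-\nu}$.

Next, $\mathcal Fb_0=(\langle\cdot\rangle^{-\nu}\mathbf 1_{Z^c})*\mathcal F\chi_0$ lies between 0 and $C\langle\xi\rangle^{-\nu}$. The $\kappa_i$ have disjoint supports, so the upper bound in (4.3) follows. For $\xi\le\sqrt{N_1}$, all $\kappa_i$ vanish and $\mathcal Fb_0(\xi)\ge c\langle\xi\rangle^{-\nu}$. For $\xi\ge\sqrt{N_1}$,
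$$\langle\xi\rangle^\nu\mathcal F\bar h(\xi)=(\mathbf 1_{Z^c}*\mathcal F\chi_0)(\xi)+c_0\sum_i\kappa_i(\xi)W_{K_i}(d_i\xi)\mathbf e(-z_i\xi)+o(1).\tag{A.5}$$

Suppose first that $|\xi-\xi_i^\pm|>1/(20d_i)$ for all $i$ and both signs. The first term is then $\mathbf 1_{Z^c}(\xi)+o(1)$. So the modulus of (A.5) is at least $c_0/C_0-o(1)$ in $Z$, and at least $1/2-o(1)$ outside $Z$.

Otherwise $\xi=\xi^\pm+y$ with $|y|\le1/(20d)$. There $\kappa(\xi)=W_K(d\xi)=1$, and (A.5) equals
$$\Phi(y_0\pm y)+c_0\mathbf e(-zy)+o(1).$$
For $|y|\le1$ its real part is at least $c_0/\sqrt2-o(1)$, because $z\le1/8$. For $|y|>1$ its modulus is at least $|\Phi(y_0\pm y)-c_0|-o(1)\ge c$. □

From now on $N_1$ is fixed and $i$ is large. Write $b_<=\sum_{1\le i'<i}b_{i'}$ and $b_>=\sum_{i'>i}b_{i'}$. By (A.2) and the growth of the scales,
$$\|b_<^{(M)}\|_1\le C(N/G^4)^M,\qquad \|b_>\|_1\le CG^{-Q}N^{-\nu}.\tag{A.6}$$
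The band $N/(3G)\le\xi\le4NG/3$ is at distance at least $cN/G$ from $Z^c$, so $\mathcal Fb_0$ is negligible on it. So are $\mathcal F\Pi$ and $\mathcal Fb_<$, by (A.4) and (A.6). On this band, therefore,
$$\mathcal F\bar h=\mathcal M+\mathcal Fb_>+\text{negligible},\qquad \mathcal M(\xi)=c_0\langle\xi\rangle^{-\nu}W_K(d\xi)\mathbf e(-z\xi),\qquad |\mathcal Fb_>|\le|\mathcal M|/G.\tag{A.7}$$

#### The test densities

Suppose that $n$ and an integer $R$ satisfy
$$N^{\nu+1}\le n\le N^{6\nu+6},\qquad NG\le2^{j_1},\qquad 1\le R\le2N/G^Q.\tag{A.8}$$
Fix smooth densities $\varphi$ and $\bar f$, supported in $[-1,1]$ and $[0.5,0.7]$ respectively, and put $\varphi_N=N\varphi(N\cdot)$. Let $L\in[G,G+2]$ be an odd integer. For $\iota\in\{0,1\}$ define the combs
$$g_\iota=\sum_{x=0}^L\mu_\iota(x)\varphi_N(\cdot-xd),\qquad \mu_\iota(x)=2^{1-L}\binom Lx\mathbf 1_{\{x\equiv\iota\bmod2\}}.$$
These are densities with disjoint supports. The symmetry $x\mapsto L-x$ and the Cauchy–Schwarz inequality give $\|g_0\|^2=\|g_1\|^2\ge cN/G$.

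Put $m=N^\nu/(nG^{3\nu+3})$ and $x_\rho=0.1+10\rho T$. For $\omega\in\{0,1\}^R$ let
$$f_\omega=(1-Rm)\bar f+f_\omega^\sharp,\qquad f_\omega^\sharp=m\sum_{\rho=1}^Rg_{\omega_\rho}(\cdot-x_\rho).$$
By (A.8), the $f_\omega$ are uniformly bounded densities, and $f^\sharp_\omega$ is supported in $[0.1,0.1+1/G]$. Its energy is
$$\mathcal E=\|f_\omega^\sharp\|^2=Rm^2\|g_0\|^2\ge cRm^2N/G.\tag{A.9}$$

**Lemma A.3.** *Every estimator satisfies $\max_\omega\mathbb E_{f_\omega}\|\hat f-f_\omega\|^2\ge\mathcal E/4$.*

**Proof:** let $\Delta=g_0-g_1$. We first show that
$$\|h*\Delta\|_1\le CG^{3\nu+2}N^{-\nu},\tag{A.10}$$
by treating the parts of $\bar h$ in turn. For $P$ and $b_>$, the mass bounds in (A.1) and (A.6) suffice.

The function $\Delta$ is $2^{1-L}$ times an $L$th difference of $\varphi_N$ with step $d$. Hence $\|g*\Delta\|_1\le2d^M\|g^{(M)}\|_1$ for smooth $g$ and $M\le L$. The contributions of $b_<$ and of the last term of $S$ are therefore negligible.

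The Fourier series of $\mu_0-\mu_1$ has modulus $2|\sin\pi\theta|^L$. That of $v^1$ is bounded and vanishes for $|\theta-1/2|\le1/16$. Every term of the sequence $v^1*(\mu_0-\mu_1)$ is thus $O(\cos^L(\pi/16))$. Truncating $v^1$ at $KG$ has a negligible effect and leaves $O(KG)$ terms. So the rest of $S$ also contributes a negligible amount.

It remains to bound $g=b_0*\Delta$, which is supported in $[-1,1]$. We have $|\mathcal F\Delta|\le2$ and $|(\mathcal F\Delta)'|\le CLd$, and both are negligible for $|\xi|\le1/(4d)$. The endpoints of the $Z_i$ grow at least geometrically, so the total variation of $\langle\cdot\rangle^{-\nu}\mathbf 1_{Z^c}$ on $\{|\xi|\ge X\}$ is $O(\langle X\rangle^{-\nu})$. Convolution with $\mathcal F\chi_0$ preserves this bound, so it holds for $\mathcal Fb_0$. Together with $\mathcal Fb_0\le C\langle\xi\rangle^{-\nu}$, this gives
$$\|\mathcal Fg\|_1\le C,\qquad \|(\mathcal Fg)'\|_1\le CLd^\nu.$$
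Consequently $|g(y)|\le C\min(1,Ld^\nu/|y|)$ and $\|g\|_1\le CLd^\nu\log N$. This proves (A.10).

We conclude by Assouad's argument. Let $\omega$ and $\omega'$ differ only in coordinate $\rho$. The total variation distance between the laws of the two samples is at most $nm\|h*\Delta\|_1\le C/G\le1/2$. On $[x_\rho-T,x_\rho+T]$, the squared $L^2$ distance between $f_\omega$ and $f_{\omega'}$ is $2\mathcal E/R$. The two risks on this interval therefore add up to at least $\mathcal E/(2R)$. Averaging over $\omega$ and summing over the $R$ disjoint intervals gives the result. □

Call $x_\rho+xd$ an *occupied site* if $\mu_{\omega_\rho}(x)>0$. Let $\Lambda$ be the set of $(j,k)$ such that $N/G\le2^j\le NG$ and $k2^{-j}$ is within $w$ of an occupied site.

**Lemma A.4.** *Under $f_\omega$, one has $V_{j,k}\le Cm^2N/G^6$ for all $(j,k)\in\Lambda$.*

**Proof:** let $y_*$ be the occupied site near $k2^{-j}$, and let $\rho$ be the index of its comb. We first show that only this comb and the block $b_i$ contribute to the variance.

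For $l\ge0$ define $\Theta_l$ by
$$\mathcal F\Theta_l=\mathbf 1_{\{\xi>0\}}\,\mathcal F\psi^*_{j,k}\big/\,\overline{\mathcal M}^{\,l+1},$$
and put $\check b_>(y)=b_>(-y)$. We expand $1/\overline{h_\ell}$ in a geometric series using (A.7), and apply Poisson summation. Given $M$, there is a fixed $l_0$ such that, up to a uniform error $O(N^{-M})$, the function $\tilde\psi_{j,k}$ is the periodization of
$$\frac2{c_1}\operatorname{Re}\sum_{l=0}^{l_0}(-1)^l\,\Theta_l*\check b_>^{\,*l}.\tag{A.11}$$

Once the linear phase of $\mathcal F\Theta_l$ is removed, each differentiation costs a factor $O(Kd)$, by property 1 of Lemma A.1. Integration by parts gives, for every $M'$,
$$|\Theta_l(y)|\le C(NG)^{(l+1)\nu+1}\Big(\frac{Kd}{|y-k2^{-j}-(l+1)z|}\Big)^{M'}.$$
As $T=GKd$, the periodization of $\Theta_l$ is negligible at distance more than $T$ from $k2^{-j}+(l+1)z$ modulo 1. Also, $b_>$ is supported within $2\lambda_{i+1}=o(\lambda_i)$ of $0.1$, and $k2^{-j}=0.1+o(\lambda_i)$. The periodized $l$th term of (A.11) is therefore negligible on $[0,1]$ outside an $o(\lambda_i)$-neighbourhood of $0.2+(l+1)\lambda_i$.

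Now consider the support of $f_\omega*h$. The part $\bar f*h$ is supported in $[0.49,0.83]$, and $f_\omega^\sharp*b_0$ in $[0.09,0.12]$. For $i'\ge1$, the part $f_\omega^\sharp*b_{i'}$ is supported within $\lambda_{i'}/4+1/G$ of $0.2+\lambda_{i'}$. Since $\lambda_{i-1}/\lambda_i\to\infty$, the terms of (A.11) with $1\le l\le l_0$ are negligible on the whole support. The term $l=0$ is negligible unless $|y-x_\rho-z|\le2T$, and on that interval
$$(f_\omega*h)(y)=c_0c_1m\,\big(g_{\omega_\rho}*(P+S)\big)(y-x_\rho-z).\tag{A.12}$$

We now use parity. Let $\mathcal F\Psi=\mathbf 1_{\{\xi>0\}}\langle\xi\rangle^\nu\mathcal F\psi^*_{j,k}$. Then
$$\Theta_0(y)=\frac1{c_0}\sum_x\overline{(u^0+u^1)(x)}\,\Psi(y-z+xd),\qquad |\Psi(y)|\le\frac{C2^{j(\nu+1/2)}}{(1+|2^jy-k|)^{M}}.$$
On the support of the term of (A.12) containing $P$, the number $y-z-y_*$ is within $3w$ of an even multiple of $d$. Since $2^jd\ge G^2$, the sum reduces there to a single term with $x$ even, up to a negligible error. For even $x$ we have $u^0(x)=0$, so on this support
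$$|\Theta_0|\le CK^{-1/2}(NG)^{\nu+1/2}.$$
For the term containing $S$ we use $\|\Theta_0\|\le C(NG)^\nu$. By (A.1),
$$nV_{j,k}\le Cm\Big[K^{-1}(NG)^{2\nu+1}\|P\|_1+(NG)^{2\nu}\|S\|_\infty\Big]+O(N^{-M})\le CmN^{\nu+1}G^{3\nu+2}K^{-1/2}.$$
The error term is absorbed because $n\le N^{6\nu+6}$. Substituting $N^\nu/n=mG^{3\nu+3}$ and $K^{1/2}=G^{6\nu+11}$ finishes the proof. □

**Lemma A.5.** *Uniformly in $\omega$, $\ \mathcal R_n(f_\omega)\le C\mathcal E/G+n^{-1+o(1)}$.*

**Proof:** there are $O(RG)$ occupied sites, and each gives $O(wNG)=O(G^3)$ elements of $\Lambda$. All these elements have $j\le j_1$. By Lemma A.4 and (A.9), they contribute at most $CRm^2N/G^2\le C\mathcal E/G$ to the oracle risk.

Outside $\Lambda$, write $\beta=\bar\beta+\beta^\sharp$ according to the two parts of $f_\omega$, and use
$$\min(\beta^2,\sigma^2)\le2\min(\bar\beta^2,\sigma^2)+2(\beta^\sharp)^2.$$
Since $\bar f$ is smooth, $\sum_k\bar\beta_{j,k}^2\le C2^{-jM}$ for every $M$. By (2.1), the terms in $\bar\beta$, including those with $j>j_1$, and the scaling coefficients contribute at most $n^{-1+o(1)}$. We bound the sum of the $(\beta^\sharp_{j,k})^2$ outside $\Lambda$ in three ranges of levels.

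Levels with $2^j<N/G$ involve only frequencies $|\ell|\le4N/(3G)$. The large sieve inequality (Montgomery, 1978) states that, for points $y$ separated by at least $d$ modulo 1,
$$\sum_{|\ell|\le X}\Big|\sum_ya_y\mathbf e(\ell y)\Big|^2\le(2X+1+1/d)\sum_y|a_y|^2.$$
We apply it to the masses $a_y$ of the occupied sites. As $|\mathcal F\varphi_N|\le1$ and $\mathcal E=N\|\varphi\|^2\sum a_y^2$, these levels contribute at most $C\mathcal E/G$.

Levels with $2^j>NG$ involve only frequencies $|\ell|>NG/3$. They contribute at most $C\|(f_\omega^\sharp)'\|^2/(NG)^2\le C\mathcal E/G^2$.

At the remaining levels, a pair $(j,k)\notin\Lambda$ has $k2^{-j}$ at distance at least $w/2\ge2^{-j}G/2$ from the support of $f_\omega^\sharp$, modulo 1. Since $\psi^*$ decreases rapidly, these $O(NG)$ coefficients are negligible. □

### A.2 Proof of Theorems 3.1 and 4.1

We use the two deviation lemmas in the Appendix of Bigot (2009), both consequences of Bernstein's inequality. With the indices $j,k$ omitted, they give, for all $y>0$,
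$$\mathbb P\Big(|\hat\beta-\beta|\ge\sqrt{2Vy}+\frac{\eta_jy}{3n}\Big)\le2\exp(-y),\qquad \mathbb P(V\ge\tilde V)\le n^{-\delta}.$$
Choose $\theta\in(0,1)$ and $M\ge2$ such that $\theta^2\delta(1-1/M)>\eta(2\nu+1)/(\nu+1)$. The event $\Omega=\{|\hat\beta-\beta|\le\theta\tau\}$ then satisfies $\mathbb P(\Omega^c)\le3n^{-\theta^2\delta}$.

On $\Omega$, a kept coefficient has $|\beta|\ge(1-\theta)\tau$ and a killed one has $|\beta|\le2\tau$. In both cases the squared error is at most $C\min(\beta^2,\tau^2)$. Moreover
$$\mathbb E\min(\beta^2,\tau^2)\le\min(\beta^2,\mathbb E\tau^2),\qquad \mathbb E\tau^2\le C\Big[\Big(\sigma^2+\frac{\beta^2}n\Big)\log n+\frac{\eta_j^2}{n^2}(\log n)^2\Big].$$
Summing, and using (2.1) and $\sum\beta^2\le\|f\|_\infty$, gives the three terms of Theorem 3.1.

On $\Omega^c$, the error is at most $(1+1/\theta)|\hat\beta-\beta|$. Rosenthal's inequality, (2.1) and $2^j\le2n$ give
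$$\big(\mathbb E|\hat\beta-\beta|^{2M}\big)^{1/M}\le C(V+\eta_j^2/n^2)\le C\|f\|_\infty2^{2j\nu}/n.$$
By Hölder's inequality, the events $\Omega^c$ contribute in total at most
$$C\|f\|_\infty2^{j_1(2\nu+1)}n^{-1-\theta^2\delta(1-1/M)}\le C\|f\|_\infty/n.$$
This proves Theorem 3.1.

For Theorem 4.1 it suffices to show that each level contributes $O(n^{-r})$ to $\Gamma_n(f)$. Let $p'=\min(p,2)$ and $s^*=s+1/2-1/p'$, so that $\|\beta_{j,\cdot}\|_{\ell^{p'}}\le A2^{-js^*}$. Write $2^j=n^x$, and bound $\min(\beta^2,y^2)$ by $y^2$ or by $|\beta|^{p'}y^{2-p'}$, with $y=2^{j(\nu+1/2)}/n$. Level $j$ then contributes $O(n^{-E(x)})$, where
$$E(x)=2-(2\nu+2)x+p'(\bar sx-1)_+ .$$
In the dense case, the minimum of $E$ on $[0,\eta/(\nu+1)]$ is $E(t)=r$. In the sparse case, $p'=p$ and $E$ is decreasing, which settles $x\le t$. For $x\ge1/(\bar s-1/p)$ we use instead $\sum_k\beta_{j,k}^2\le A^2n^{-2s^*x}$, whose exponent equals $E(x)$ at $x=1/(\bar s-1/p)$. The rounding in the definition of $j_1$ affects only the constants. □

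### A.3 Proof of Theorem 4.2

Put
$$Q'=4Q+2+(2\nu+1)(3Q+2)+6\nu+7,\qquad \gamma=\frac\zeta{2Q'},\qquad a=\frac\gamma{7\nu+7}.$$
Then $\gamma\le1/(3Q)$ and $a<\zeta/4$. Let $h$ be the density of Lemma A.2, and let $A_0=\|\bar f\|_{s,p,q}$.

Let $t'=t-p(\bar st-1)_+$. By (4.1), we have $0\le t'\le t$ and $r=2-(2\nu+1)t-t'$. Since $r<1$, we also have $t>1/(2\nu+2)$.

Given a large $n$, take the largest $i$ such that $N_iG_i\le n^t$. Then
$$NG\le n^t\le NG^{3Q+2}\le N^3.$$
Set $R=\lceil n^{t'}G^{-4Q-2}\rceil$. The conditions (A.8) hold, and $R\le n^{t'}$.

We check that the $f_\omega$ belong to the Besov ball. Integration by parts gives, for smooth periodic $g$ and $M\ge0$, the standard bound
$$2^{j(1/2-1/p)}\big\|(\langle g,\psi_{j,k}\rangle)_k\big\|_{\ell^p}\le C2^{-jM}\|g^{(M)}\|_p.$$
Here $\|(f_\omega^\sharp)^{(M)}\|_p\le CmN^{M+1-1/p}R^{1/p}$. Taking $M=0$ for $2^j\le N$ and $M>s$ for $2^j>N$ yields
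$$\|f_\omega^\sharp\|_{s,p,q}\le CmN^{s+1-1/p}R^{1/p}\le CG^{-3\nu-3}\,n^{\bar st-1-(\bar st-1)_+}\longrightarrow0.$$
Hence $f_\omega\in D^s_{p,q}(A)$ for $A>A_0$ and large $n$.

By (A.9) and $G\le n^\gamma$,
$$\mathcal E\ge cRN^{2\nu+1}n^{-2}G^{-6\nu-7}\ge cn^{-r}G^{-Q'}\ge cn^{-r-\zeta/2}\ge cn^{-1+\zeta/2}.$$
Since $G\ge n^{\gamma/(6\nu+6)}$, Lemma A.5 now gives $n^a\mathcal R_n(f_\omega)=o(\mathcal E)$ uniformly in $\omega$. By Lemma A.3, for all large $n$ every estimator satisfies
$$\max_\omega\Big\{\mathbb E_{f_\omega}\|\hat f-f_\omega\|^2-n^a\mathcal R_n(f_\omega)\Big\}\ge\frac{\mathcal E}8\ge n^{-r-\zeta}.\qquad\square$$
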